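# A Staircase Law for Nonsmooth Finite Sums under Quadratic Growth: Tight Rates in Moderate Dimension with Limited Memory and Data-Independent Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Under quadratic growth, the inexact stochastic proximal point algorithm reaches squared distance $\mathcal O(1/k)$ to the solution set in $k$ steps, and this rate is tight for that algorithm. We determine the best exponent for a much larger class of methods, on sums of $n$ Lipschitz convex losses with a convex regularizer and quadratic growth. A method reads $Tn$ losses in any data-independent order, keeps $S$ bits of memory, and may compute without limit. For every fixed non-integer $T>0$, the optimal squared distance attainable with probability $2/3$ is
$$n^{-2+(2/3)^{\lfloor T\rfloor}+o(1)}.$$
This holds in dimensions $\lceil T\rceil\log_2^2n\le d\le n^{o(1)}$, for all memory sizes from $\tilde{\mathcal O}(d^2)$ to $\sigma_Tn$, where $\sigma_T>0$ depends only on $T$. The exponent thus runs through $1,\frac43,\frac{14}9,\frac{46}{27},\dots$ and changes only when an epoch is completed. It is attained by a variance-reduced inexact proximal point algorithm that needs no smoothness. Within this model, even exact proximal steps on minibatches of size $n/\operatorname{polylog}n$ cannot improve it. The same law holds for the objective gap and the squared Karush–Kuhn–Tucker (KKT) residual.

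## 1 Introduction

This paper concerns the regularized finite-sum problem
$$\min_{x\in\mathbb R^d}\ \phi(x)\triangleq F(x)+r(x),\qquad F(x)\triangleq\frac1n\sum_{i=1}^nf_i(x),\tag{FinSum}$$
where the losses $f_i$ are convex and Lipschitz and $r$ is proper, closed and convex. Support vector machines and quantile regression have this form. We are interested in the case where $n$ is much larger than $d$ and the data do not fit in memory. Cost is measured in *epochs*, one epoch being $n$ reads of a loss.

### 1.1 Motivation and Related Works

Zhu et al. (2025) analyze the inexact stochastic proximal point algorithm (isPPA) under quadratic growth, without smoothness. For bounded trajectories and suitable stepsizes they obtain squared distance $\mathcal O(1/k)$, and a Fréchet mean example shows that isPPA does no better. They propose acceleration and variance reduction as next steps. Last-iterate rates without a growth condition are given by Vaidyan et al. (2026).

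After a constant number of epochs, the rate $\mathcal O(1/k)$ gives error of order $1/n$. In very high dimension this order is unavoidable, even with proximal oracles and unlimited memory (Woodworth & Srebro, 2016). That lower bound does not apply when $d\ll n$. Variance-reduced methods typically rely on smoothness (Johnson & Zhang, 2013), on smoothing, or on a dual variable for every loss (Song et al., 2021).

Results with little memory are known under further structure. Single-pass methods match the statistical accuracy of the empirical minimizer for smooth losses (Frostig et al., 2015) or along an active manifold (Davis et al., 2023). Chen et al. (2019) treat quantile regression under distributional assumptions.

The closest precedents concern the median, a one-dimensional nonsmooth finite sum. With polylogarithmic memory and random order, one pass gives the optimal rank error $n^{1/3+o(1)}$ (Guha & McGregor, 2009; McGregor & Valiant, 2012). Exact selection takes $\Theta(\log\log n)$ such passes (Guha & McGregor, 2009; Chakrabarti et al., 2008). Memory is very effective there: $p$ passes and $\tilde{\mathcal O}(n^{1/p})$ stored items give the exact answer (Munro & Paterson, 1980). Memory lower bounds are also known for multi-pass linear programming (Assadi et al., 2019) and for first-order access to one convex function (Marsden et al., 2022).

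These works leave three questions open for (FinSum):

- How far can variance reduction improve on $1/k$ with little memory and no smoothness?
- Exactly how much is each further epoch worth?
- Do large minibatches and accurate proximal steps change the answer?

### 1.2 Contributions

All results concern Lipschitz convex losses, quadratic growth and data-independent sampling.

- **A lower bound for every fixed number of epochs** (Theorem 3.1). Let $p=\lfloor T\rfloor$ and $d\ge(p+1)\log_2^2n$. With $Tn$ reads and $\sigma_Tn$ bits, the squared distance is at least $n^{-2+(2/3)^p}$ up to logarithmic factors. The hard losses have polylogarithmic descriptions, so the memory allowed is within a polylogarithmic factor of the whole data set.
- **A matching algorithm** (Theorem 2.2). For any fixed $\gamma>0$, an anchored inexact proximal point algorithm (aiPPA) reaches $\tilde{\mathcal O}\big((d^2/n)^{2-(2/3)^p}\big)$ with $(p+\gamma)n$ reads and $\tilde{\mathcal O}(d^2)$ bits.
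- **The exact exponent** (Theorem 3.2). For fixed non-integer $T$ and $\lceil T\rceil\log_2^2n\le d\le n^{o(1)}$, the two bounds match over the whole range of memory between these extremes.

### 1.3 Notations and Basic Assumptions

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_A^2=\langle x,Ax\rangle$. The solution set is $\mathcal X^*$, the optimal value is $\phi^*$, and $\Delta(x)\triangleq\phi(x)-\phi^*$.

**Assumption 1.** *Each $f_i\colon\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz, and $r$ is proper, closed and convex.*

**Assumption 2.** *The set $\mathcal X^*$ is nonempty, and for some $c>0$ we have $\Delta(x)\ge c\operatorname{dist}(x,\mathcal X^*)^2$ for all $x$.*

**Assumption 3.** *A point $x_0$ with $\Delta(x_0)\le L^2/c$ is given.*

**Remark 1.1.** The solution need not be unique. Any minimizer $x_0$ of $r$ satisfies Assumption 3, because $\Delta(x_0)\le L\operatorname{dist}(x_0,\mathcal X^*)\le L\sqrt{\Delta(x_0)/c}$. Replacing $\phi$ by $x\mapsto(c/L^2)\phi(Lx/c)$ gives $L=c=1$. We use this normalization unless $L$ and $c$ are displayed.

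**Definition 1.2.** A *$(T,S)$-method* knows $n,d,L,c,r,x_0$ and has free access to a random seed. The seed determines indices $i_1,\dots,i_k\in[n]$ with $k\le Tn$, independently of the losses. The state is a string of $S$ bits. At step $t$, the new state is an arbitrary function of $t$, the seed, the old state and the entire function $f_{i_t}$. The output is a function of the seed and the last state.

The definition covers sampling with replacement, cyclic passes, shuffling, reshuffling and their combinations. A method may choose adaptively which losses to store, and may solve any subproblem on them exactly. It may not choose the next index by looking at the data.

Our algorithm takes an integer $p\ge0$ and $\gamma,\delta\in(0,1]$. Set
$$\lambda=\lceil\log_2n\rceil+1,\quad m=\Big\lfloor\frac{\gamma n}{\lambda}\Big\rfloor,\quad\zeta=\frac{\delta}{100\lambda},\quad\kappa=\frac{16(d+1)}{\zeta},\quad\nu=\frac{\zeta^2m}{18\kappa d\lambda},\quad\epsilon=n^{-3}.\tag{1.1}$$
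For $\nu>1$, define $\rho_j=2^{-j}$ and $\bar\rho_l=\nu^{-1+\frac12(2/3)^l}$. Then
$$\bar\rho_0^2=1/\nu,\qquad\bar\rho_l^3=\bar\rho_{l-1}^2/\nu,\qquad\bar\rho_l\ge1/\nu.\tag{1.2}$$
The losses enter only through fixed maps $g_i$ with $\|g_i(y)\|\le1$ and $\operatorname{dist}(g_i(y),\partial f_i(y))\le\epsilon$.

---

**Algorithm 1** Anchored Inexact Proximal Point Algorithm (aiPPA)

If $\nu\le1$, return $x_0$. Otherwise set $j=0$ and run the following for each *phase* $l=0,\dots,p$.

1. If $l=0$, let $\hat g_i=0$ and $\bar g=0$. If $l\ge1$, take the *anchor* $z=x_j$, let $\hat g_i=g_i(z)$, and compute $\bar g=\frac1n\sum_i\hat g_i$ in one pass. The vectors $\hat g_i$ are recomputed when needed and are not stored.
2. While $\rho_j>\bar\rho_l$, perform *outer step* $j$:
   - Set $B_j=\{y:\|y-x_j\|\le3\rho_j\}$ and $q(y)=r(y)+\langle\bar g,y\rangle+\frac18\|y-x_j\|^2$.
   - Set $\eta=d\lambda/(\zeta m\rho_j^2)$, $A_0=\eta I$ and $y_1=x_j$. Draw $t^*$ uniformly from $[m]$.
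   - For $t=1,\dots,m$, draw a fresh uniform index $i\in[n]$, set $w_t=g_i(y_t)-\hat g_i$ and $A_t=A_{t-1}+\eta w_tw_t^\top$, and compute
$$y_{t+1}\overset{\epsilon}{\approx}\hat y_{t+1}\triangleq\arg\min_{y\in B_j}\Big\{\langle w_t,y\rangle+q(y)+\tfrac12\|y-y_t\|_{A_t}^2\Big\}.\tag{1.3}$$
   - Set $x_{j+1}=y_{t^*}$ and increase $j$ by one.

**Output:** the last outer iterate, denoted by $x_{\rm out}$.

---

The approximation in (1.3) means
$$y_{t+1}\in B_j,\qquad\|y_{t+1}-\hat y_{t+1}\|\le\epsilon,\qquad r(y_{t+1})\le r(\hat y_{t+1})+\epsilon.\tag{SC}$$

## 2 Analysis of Anchored Inexact Proximal Point Algorithm

Each outer step approximates $\operatorname{prox}_{4\phi}(x_j)$, a proximal step on the full objective. We analyze one such step and then derive the rates. The proofs are in Appendix B.

### 2.1 Stability and Accuracy of an Outer Step

Define the linearization errors
$$D_i(z;u)\triangleq f_i(u)-f_i(z)-\langle g_i(z),u-z\rangle+6\epsilon,\qquad D(z;u)\triangleq\frac1n\sum_iD_i(z;u).$$
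They are nonnegative when $\|u-z\|\le6$. Call outer step $j$ *successful* if
$$\Delta(x_{j+1})\le\rho_{j+1}^2,\qquad B_{j+1}\subset B_j,\tag{2.1}$$
$$D(x_{j+1};u)\le\kappa\big(\Delta(u)+\rho_{j+1}^2\big)\quad\text{for all }u\in B_j.\tag{2.2}$$

**Proposition 2.1.** *Let Assumptions 1–3 hold and $\nu>1$. Given any history in which all earlier outer steps were successful, outer step $j$ is successful with probability at least $1-33\zeta$.*

Property (2.2) replaces smoothness. An arbitrary near-minimizer can violate it by lying just beyond a steep kink. A randomly chosen inner iterate rarely does.

### 2.2 Convergence Rate in the Squared Distance to the Solution Set

**Theorem 2.2.** *Let Assumptions 1–3 hold. Algorithm 1 can be implemented as a $(p+\gamma,S)$-method with $S\le Cd^2\log^2(2nd)$. With probability at least $1-\delta$,*
$$c\operatorname{dist}(x_{\rm out},\mathcal X^*)^2\le\Delta(x_{\rm out})\le\frac{L^2}{c}\Big(\frac{\Lambda}{n}\Big)^{2-(2/3)^p},\qquad\Lambda\triangleq\frac{Cd^2\log^5(2n)}{\gamma\delta^3},\tag{2.3}$$
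*where $C$ is an absolute constant.*

The factor $2/3$ has an informal explanation. By (2.2), an anchor created at scale $\bar\rho$ has linearization error about $\bar\rho^2$. Along a displacement of length $\rho$ between near-minimizers, the corrected subgradients then have variance about $\rho\bar\rho^2$. Averaging about $n$ of them resolves objective differences of size $\rho^2$ as long as $\rho^3\ge\bar\rho^2/n$.

**Relationship with prior work.** The control variate is that of SVRG (Johnson & Zhang, 2013). The metric is that of the online Newton step (Hazan et al., 2007), used through a second-order regret bound as in van Erven & Koolen (2016). Shrinking balls appear in Juditsky & Nesterov (2014). The proof of (2.2) uses a barycentric spanner (Awerbuch & Kleinberg, 2008), but the algorithm never computes one.

### 2.3 Convergence Rate in the KKT Residual

Nonexpansiveness gives $\|x-\operatorname{prox}_\phi(x)\|\le2\operatorname{dist}(x,\mathcal X^*)$ (Zhu et al., 2025, Lemma 2.6), and hence the following.

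**Corollary 2.3.** *In the setting of Theorem 2.2, with probability at least $1-\delta$,*
$$\|x_{\rm out}-\operatorname{prox}_\phi(x_{\rm out})\|^2\le\frac{4L^2}{c^2}\Big(\frac{\Lambda}{n}\Big)^{2-(2/3)^p}.$$

## 3 Lower Bounds of Convergence Rate

We now show that no data-independent sampling scheme improves the exponent, even with far more memory. The proofs are in Appendix C.

**Theorem 3.1.** *Fix a real $T>0$ and let $p=\lfloor T\rfloor$. There are $\sigma_T>0$ and $n_T$ such that the following holds for all $n\ge n_T$ and $d\ge(p+1)\log_2^2n$. For every $(T,S)$-method with $S\le\sigma_Tn$, there is an instance of (FinSum) such that:*

*(i) each $f_i$ is convex, piecewise linear and $1$-Lipschitz, and belongs to a fixed family indexed by $\mathcal O_T(\log^3n)$ bits;*

*(ii) $r$ is $\|x\|^2$ plus the indicator of a box centered at $x_0=0$, so Assumptions 1–3 hold with $L=c=1$ and the solution $x^*$ is unique;*

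*(iii) with probability at least $0.9$,*
$$\|x_{\rm out}-x^*\|^2\ge\tfrac18(\log_2n)^{-20(p+1)}\,n^{-2+(2/3)^p}.$$

The instance has $p+1$ blocks of variables at decreasing scales. In each block the solution is a vertex of a cube, and this vertex selects the losses that act on the next block. Their signed sum determines the next vertex. Orthogonal sign patterns make the possible sums independent, so a method cannot prepare for many of them in advance. Each block therefore costs almost a full epoch.

Let $\mathcal E(n,d,T,S)$ be the infimum of all $e$ for which some $(T,S)$-method achieves $\operatorname{dist}(x_{\rm out},\mathcal X^*)^2\le e$ with probability at least $2/3$, on every instance satisfying Assumptions 1–3 with $L=c=1$.

**Theorem 3.2 (staircase law).** *Fix a non-integer $T>0$. Let $n\to\infty$ with*
$$\lceil T\rceil\log_2^2n\le d\le n^{o(1)},\qquad Cd^2\log^2(2nd)\le S\le\sigma_Tn.$$
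*Then*
$$\mathcal E(n,d,T,S)=n^{-2+(2/3)^{\lfloor T\rfloor}+o(1)}.$$
*The same holds with the objective gap or the squared KKT residual in place of the squared distance. If $d$ is polylogarithmic in $n$, the upper and lower bounds differ by a polylogarithmic factor.*

**Tightness of derived bounds.** In this range, the optimal errors are as follows, up to factors $n^{o(1)}$.

| Epochs $T$ | $(0,1)$ | $(1,2)$ | $(2,3)$ | $(3,4)$ |
|---|---|---|---|---|
| Squared distance | $n^{-1}$ | $n^{-4/3}$ | $n^{-14/9}$ | $n^{-46/27}$ |

The rate $1/k$ has the optimal exponent before the first epoch ends and is polynomially suboptimal afterwards. The law also gives the leading constant of the number of reads. Suppose $\beta\in(0,1)$ is not a power of $2/3$. Then accuracy $n^{-2+\beta}$ is attainable for every fixed $T>\lceil\log_{3/2}(1/\beta)\rceil$, and for no fixed $T$ below this integer.

**Comparison with deterministic PPA.** The full-batch proximal point algorithm converges linearly on the strongly convex instances of Theorem 3.1 (Rockafellar, 1976). Each of these instances is itself one proximal subproblem, with center $0$ and stepsize $1/2$. The lower bound therefore limits how accurately even one full-batch step can be simulated. By (i), the memory allowed holds a minibatch of $\Theta_T(n/\log^3n)$ losses. Exact proximal steps on such minibatches give no better exponent than Algorithm 1, which stores no losses.

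## 4 Conclusion

For nonsmooth finite sums with quadratic growth, under the restrictions on dimension, memory and sampling in Theorem 3.2, each completed epoch closes exactly one third of the gap between the current exponent and $2$.

Three cases remain open. At an integer $T=p\ge1$, our bounds only place the exponent between $2-(2/3)^{p-1}$ and $2-(2/3)^p$. The lower bound does not cover data-dependent sampling, and it does not cover fixed dimension. The constants and the power of $d$ in (2.3) are not optimized, and we make no claim about the practical speed of Algorithm 1.

## A Comparison of Convergence Results

| Literature | Setting | Guarantee | Scope of the lower bound |
|---|---|---|---|
| Zhu et al. (2025) | locally Lipschitz, quadratic growth | squared distance $\mathcal O(1/k)$ | isPPA |
| Woodworth & Srebro (2016) | Lipschitz, strongly convex, proximal oracle | gap $e$ in $\tilde{\mathcal O}(n+\sqrt{n/e})$ calls | oracle methods, very high dimension |
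| Guha & McGregor (2009); McGregor & Valiant (2012) | median, one random-order pass | rank error $n^{1/3+o(1)}$ | polylogarithmic memory |
| Theorem 3.2 | Lipschitz, quadratic growth, moderate $d$, non-integer $T$ | squared distance $n^{-2+(2/3)^{\lfloor T\rfloor}+o(1)}$ | all data-independent orders, $\sigma_Tn$ bits |

## B Proofs for the Results in Section 2

Fix outer step $j$ in phase $l$, and condition on a history in which all earlier steps were successful. Write $x=x_j$, $\rho=\rho_j$, $B=B_j$, $y=x_{j+1}$ and
$$\Psi(u)\triangleq\Delta(u)+\tfrac18\|u-x\|^2.$$
Then $\Delta(x)\le\rho^2$ and $B\subset B_0$. If $l\ge1$, the anchor $z$ was produced by a successful step, because phase $0$ contains at least one step. Hence $z\in B_0$, and (2.1)–(2.2) give
$$D(z;u)\le\kappa\big(\Delta(u)+\bar\rho_{l-1}^2\big)\quad\text{for all }u\in B.\tag{B.1}$$
The diameter of $B_0$ is $6$, so all linearization errors below are nonnegative. From (1.1), (1.2) and $\rho>\bar\rho_l$ we have
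$$\nu\rho\ge1,\qquad\rho\ge\frac1n,\qquad m\rho\ge\frac{18}{\zeta^2},\qquad\eta=\frac{\zeta}{18\kappa\nu\rho^2}\le\frac1{18\rho}.\tag{B.2}$$

We need one lemma, proved in Appendix B.3.

**Lemma B.1.** *For every fixed $u\in B\cap\operatorname{dom}r$,*
$$(1-\zeta)\,\mathbb E\big[\Psi(y)+D(y;u)\big]\le(1+\zeta)\Psi(u)+3\zeta\rho^2.$$

### B.1 Proof of Proposition 2.1

**Proof of (2.1).** Let $u^*$ be the projection of $x$ onto $\mathcal X^*$. Quadratic growth gives $\|u^*-x\|\le\rho$. So the minimizer $\hat u=\operatorname{prox}_{4\phi}(x)$ of $\Psi$ satisfies $\Psi(\hat u)\le\rho^2/8$ and lies in $B$. Since $\zeta\le0.01$, Lemma B.1 with $u=\hat u$ yields
$$\mathbb E[\Psi(y)-\Psi(\hat u)]\le4\zeta\rho^2.$$
By Markov's inequality, $\Psi(y)\le\rho^2/4$ with probability at least $1-32\zeta$. In that case $\Delta(y)\le\rho_{j+1}^2$ and $\|y-x\|\le\sqrt2\rho$. As $\sqrt2+\frac32\le3$, we also get $B_{j+1}\subset B_j$.

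**Proof of (2.2).** Since $F$ is finite everywhere, the subdifferential sum rule gives $g^*\in\partial F(u^*)$ with $-g^*\in\partial r(u^*)$. Thus
$$D^*(u)\triangleq F(u)-F(u^*)-\langle g^*,u-u^*\rangle\in[0,\Delta(u)].$$
The random function $\pi(u)\triangleq D(y;u)-D^*(u)$ is affine in $u$.

Let $K=\{u\in B:\Delta(u)\le\rho^2\}$, a compact convex set containing $u^*$. For $u\in K$ we have $\Psi(u)\le17\rho^2/8$. Lemma B.1 then gives $\mathbb ED(y;u)\le3\rho^2$, so $\mathbb E|\pi(u)|\le4\rho^2$.

Among the simplices with vertices in $K$, choose one of maximal volume in the affine hull of $K$. It has at most $d+1$ vertices. By Cramer's rule, the barycentric coordinates of every point of $K$ lie in $[-1,1]$. Therefore
$$\mathbb E\max_K|\pi|\le4(d+1)\rho^2.$$
With probability at least $1-\zeta$ we thus have $\max_K|\pi|\le\kappa\rho^2/4$. This gives (2.2) on $K$.

Now let $u\in B$ satisfy $\rho^2<\Delta(u)<\infty$, and put $\vartheta=\rho^2/\Delta(u)$. By convexity, $u'=(1-\vartheta)u^*+\vartheta u$ lies in $K$. Hence
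$$|\pi(u)|=\frac{|\pi(u')-(1-\vartheta)\pi(u^*)|}{\vartheta}\le\frac\kappa2\Delta(u),$$
and so $D(y;u)\le\kappa\Delta(u)$. The case $\Delta(u)=\infty$ is trivial. ∎

### B.2 Proof of Theorem 2.2

**Accuracy.** For $C$ large enough, (1.1) gives $\max\{\nu,1\}\ge n/\Lambda$. If $\nu\le1$, then (2.3) follows from Assumption 3. Otherwise every outer step has $2^{-j}>1/n$, so there are at most $\lambda$ of them. By Proposition 2.1, all succeed with probability at least $1-33\zeta\lambda\ge1-\delta$. The final index $j$ has $\rho_j\le\bar\rho_p$, so
$$\Delta(x_{\rm out})\le\bar\rho_p^2=\nu^{-2+(2/3)^p}.$$

**Reads.** The algorithm makes at most $pn+\lambda m\le(p+\gamma)n$ reads, at indices that do not depend on the losses.

**Memory.** Obtain $g_i(y)$ by rounding each coordinate of a fixed subgradient toward zero, to a multiple of $\epsilon/d$. Then $n\bar g$ and $A_t/\eta$ are stored exactly in $\mathcal O(d^2\log(2nd))$ bits.

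Next, tile $\mathbb R^d$ by closed cubes of side $\epsilon/d$. Pick a cube containing $\hat y_{t+1}$, and let $y_{t+1}$ be the least-norm minimizer of $r$ on the intersection of that cube with $B_j$. This point satisfies (SC) and is determined by the cube and by $x_j$. All iterates lie within distance $\sum_j3\rho_j\le6$ of $x_0$, so a cube is named by $\mathcal O(d\log(2nd))$ bits. It suffices to store the cubes of the at most $\lambda$ outer iterates and of two inner iterates. ∎

### B.3 Proof of Lemma B.1

Let $X_t=\langle w_t,y_t-u\rangle$.

**A pathwise bound.** Combine the strong convexity of (1.3) with
$$\langle w_t,y_t-\hat y_{t+1}\rangle\le\tfrac12\|w_t\|_{A_t^{-1}}^2+\tfrac12\|y_t-\hat y_{t+1}\|_{A_t}^2.$$
This gives
$$X_t+q(\hat y_{t+1})-q(u)\le\tfrac12\|u-y_t\|_{A_t}^2-\tfrac12\|u-\hat y_{t+1}\|_{A_t}^2+\tfrac12\|w_t\|_{A_t^{-1}}^2.$$
We have $\|w_t\|\le2$, $\|\bar g\|\le1$ and $\|A_t\|\le5m\eta$. By (SC) and (B.2), replacing $\hat y_{t+1}$ with $y_{t+1}$ on both sides costs at most $3\epsilon+6\rho\|A_t\|\epsilon\le5m\epsilon$.

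We sum over $t$ using two facts. The first is
$$\|u-y_t\|_{A_t}^2=\|u-y_t\|_{A_{t-1}}^2+\eta X_t^2.$$
The second follows from $\eta\|w_t\|_{A_t^{-1}}^2=1-\det A_{t-1}/\det A_t$:
$$\eta\sum_t\|w_t\|_{A_t^{-1}}^2\le\ln\frac{\det A_m}{\det A_0}\le d\ln(1+4m)\le2d\lambda.$$
To shift the index in $q$, note that
$$q(y_1)-q(y_{m+1})\le\Delta(x)+|F(y_{m+1})-F(x)|+3\rho\le7\rho.$$
By (B.2), $\frac\eta2\|u-x\|^2\le\rho$ and $5m^2\epsilon\le5\rho$. Since $d\lambda/\eta=\zeta m\rho^2$, we obtain
$$\sum_{t=1}^m\big[X_t+q(y_t)-q(u)\big]\le\frac\eta2\sum_{t=1}^mX_t^2+\zeta m\rho^2+13\rho.\tag{B.3}$$
As $q$ is bounded below on $B$, (B.3) also shows that the values $\Psi(y_t)$ are uniformly bounded. All expectations below are therefore finite.

**Expectations.** Let $\mathbb E_t$ denote expectation over the $t$-th index given the past. Then $\mathbb E_tw_t+\bar g=\frac1n\sum_ig_i(y_t)$, so
$$\mathbb E_tX_t+q(y_t)-q(u)=\Psi(y_t)-\Psi(u)+D(y_t;u)-6\epsilon.$$
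By (B.2), $13\rho+6m\epsilon\le19\rho\le\zeta m\rho^2$. Dividing (B.3) by $m$ gives
$$\mathbb E\big[\Psi(y)+D(y;u)\big]\le\Psi(u)+2\zeta\rho^2+\frac1m\sum_t\frac\eta2\mathbb EX_t^2.$$
It remains to prove
$$\frac\eta2\mathbb E_tX_t^2\le\zeta\big[\Psi(y_t)+\Psi(u)+D(y_t;u)+\rho^2\big].\tag{B.4}$$

**The second moment.** If $l=0$, then $|X_t|\le6\rho$ and $\nu\rho^2\ge1$. Hence $\frac\eta2X_t^2\le\zeta/(\kappa\nu)\le\zeta\rho^2$.

If $l\ge1$, then $|X_t|\le12\rho$. Hence $\frac\eta2X_t^2\le\theta|X_t|$ with $\theta=\zeta/(3\kappa\nu\rho)$. For the sampled index $i$,
$$X_t=D_i(z;y_t)-D_i(z;u)+D_i(y_t;u)-6\epsilon.$$
The three linearization errors are nonnegative, so (B.1) gives
$$\mathbb E_t|X_t|\le\kappa\big(\Delta(y_t)+\Delta(u)+2\bar\rho_{l-1}^2\big)+D(y_t;u)+6\epsilon.$$
Now $\theta\kappa\le\zeta/3$ and $6\epsilon\le\rho^2$. Also $\nu\rho^3\ge\bar\rho_{l-1}^2$ by (1.2), so $\theta\kappa\bar\rho_{l-1}^2\le\zeta\rho^2/3$. Together with $\Delta\le\Psi$, these bounds prove (B.4). ∎

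## C Proofs for the Results in Section 3

Throughout, $T$ is fixed, $p=\lfloor T\rfloor$ and $n$ is large. Every $o(1)$ term depends only on $T$ and $n$.

**The random instance.** Let $b=\lfloor\log_2n\rfloor$, $h=b^2$ and $\mathcal A=\{\pm1\}^b$. Define $\chi\colon\{\pm1\}^h\to\mathcal A$ by splitting the coordinates into $b$ groups of size $b$ and multiplying within each group.

Set $N_0=2^b$, and let $N_{j+1}$ be the largest power of two not exceeding $N_j^{2/3}$. By induction,
$$N_j\ge\tfrac18n^{(2/3)^j}.\tag{C.1}$$
For $j=0,\dots,p$, take the $2^b\times2^b$ block-diagonal matrix whose blocks are Hadamard matrices of order $N_j$. Append $n-2^b$ zero rows. Then permute the rows by a uniformly random permutation, the same for every $j$. Call the result $U^j$ and index its columns by $\mathcal A$. The columns are orthogonal and each has $N_j$ nonzero entries, so $\|U^j\|^2=N_j$.

Draw independent standard Gaussian vectors $G_i^j\in\mathbb R^h$ for $i\in[n]$ and $0\le j\le p$. Fix $a_0\in\mathcal A$ and define
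$$W_j(a)=\sum_iU^j_{ia}G_i^j,\qquad v_j=\operatorname{sign}W_j(a_j),\qquad a_{j+1}=\chi(v_j).$$
Let $\tilde G_i^j$ be $G_i^j$ with each entry clipped to $[-b,b]$ and rounded toward zero to a multiple of $1/n$.

The variable is $x=(x^{(0)},\dots,x^{(p)})\in\mathbb R^{(p+1)h}$. Any further coordinates are fixed at zero by the box. Put
$$s_j=h^{-5(j+1)}\frac{\sqrt{N_j}}{n},\qquad\xi^j=\frac{x^{(j)}}{s_j}.$$
Let $r(x)=\|x\|^2$ if every $\xi^j$ lies in $[-1,1]^h$, and $r(x)=\infty$ otherwise. The losses are
$$f_i=h^{-2}\sum_{j=0}^ps_j\psi_i^j,\qquad\psi_i^0=-U^0_{ia_0}\langle\tilde G_i^0,\xi^0\rangle,$$
where, for $j\ge1$,
$$\psi_i^j=\max_{v\in\{\pm1\}^h}\Big[h^2\,|U^j_{i\chi(v)}|\big(\langle v,\xi^{j-1}\rangle-h+1\big)-U^j_{i\chi(v)}\langle\tilde G_i^j,\xi^j\rangle\Big]_+.$$

We use three lemmas. The first two are proved in Appendix C.3.

**Lemma C.1.** *With probability $1-o(1)$, the minimizer of $\phi$ is $x^*=(s_0v_0,\dots,s_pv_p)$.*

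The next lemma adapts a device from branching-program lower bounds (Alon & Maass, 1988; Beame et al., 2001).

**Lemma C.2.** *There are an integer $R$ and a number $\tau>0$, depending only on $T$, with the following property for large $n$. Every sequence of at most $Tn$ indices can be cut into consecutive windows $0,\dots,p$, each made of $R$ consecutive segments, so that there are disjoint sets $P_0,\dots,P_p\subset[n]$ of size $\lceil\tau n\rceil$ with:*

*(a) window $j$ reads no index of $P_j$;*

*(b) each segment reads from at most one of $P_0,\dots,P_p$.*

The last lemma is the entropy form of the geometric Brascamp–Lieb inequality (Carlen & Cordero-Erausquin, 2009; Lehec, 2013).

**Lemma C.3.** *Let $\Gamma$ be the standard Gaussian measure on a Euclidean space. Let $\mathsf P_a$ be finitely many orthogonal projections and let $c_a\ge0$ satisfy $\sum_ac_a\mathsf P_a\preceq I$. Then, for every probability measure $\mu$,*
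$$\sum_ac_a\operatorname{KL}(\mathsf P_a\mu\,\|\,\mathsf P_a\Gamma)\le\operatorname{KL}(\mu\,\|\,\Gamma).$$

It is usually stated with $\sum_ac_a\mathsf P_a=I$. The form above follows by adding the spectral decomposition of $I-\sum_ac_a\mathsf P_a$ and dropping the resulting nonnegative terms.

### C.1 Proof of Theorem 3.1

**Proof of assertions (i) and (ii).** Each $f_i$ is convex and piecewise linear. The slope of $s_j\psi_i^j$ has norm at most $\|\tilde G_i^j\|\le h$ in $x^{(j)}$, and at most $h^{5/2}s_j/s_{j-1}\le1$ in $x^{(j-1)}$. So the Lipschitz constant of $f_i$ is at most $(p+1)(h+1)/h^2\le1$.

The loss $f_i$ is determined by one row index and $(p+1)h$ rounded numbers, which take $\mathcal O_T(\log^3n)$ bits. The regularizer is $2$-strongly convex and minimized at $0$. With Remark 1.1, this gives (ii).

**Proof of assertion (iii).** We run the method on the random instance and show that it cannot predict $a_{p+1}$. The argument is a pointer-chasing induction in the spirit of Nisan & Wigderson (1993).

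*Step 1: a communication protocol.* The seed fixes the index sequence, and hence the windows, segments and sets of Lemma C.2. Player $j$ privately holds $X_j=(G_i^j)_{i\in P_j}$. The public data $\mathcal P$ consist of the seed, the row permutation and all other Gaussian vectors. Given $\mathcal P$, the $X_j$ are independent and standard Gaussian.

The players simulate the method segment by segment. By (b), a segment needs the private data of at most one player. That player writes the resulting state on a common board. If no private data are needed, the state is determined by $\mathcal P$ and the board, and is simply recorded. In addition, at the end of window $j<p$, player $j$ writes $a_{j+1}$. This is possible because $a_j$ is already known to all.

Let $\Pi_j$ be the board at the end of window $j$, before $a_{j+1}$ is written, and let $\Pi_{-1}$ be empty. The board never holds more than $(p+1)(RS+b)$ bits.

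Given $\mathcal P$, each message depends only on the earlier messages and one player's data. The set of inputs that produce a given board is therefore a product set. So the $X_j$ remain independent given the board, and the conditional law of $X_j$ changes only when player $j$ writes. By (a), player $j$ writes nothing between $\Pi_{j-1}$ and $\Pi_j$. Hence
$$\operatorname{Law}(X_j\mid\mathcal P,\Pi_j)=\operatorname{Law}(X_j\mid\mathcal P,\Pi_{j-1}).\tag{C.2}$$

*Step 2: a recursion.* Let $\operatorname{tv}(\cdot)$ denote total variation distance to the uniform law on $\mathcal A$. Define
$$\delta_j=\mathbb E\operatorname{tv}\big(\operatorname{Law}(a_{j+1}\mid\mathcal P,\Pi_j)\big),$$
$$\beta_j(a)=\operatorname{tv}\big(\operatorname{Law}(\chi(\operatorname{sign}W_j(a))\mid\mathcal P,\Pi_{j-1})\big).$$
The board $\Pi_j$ determines $a_j$, so (C.2) gives $\delta_j=\mathbb E\beta_j(a_j)$. The function $\beta_j$ takes values in $[0,1]$ and is determined by $(\mathcal P,\Pi_{j-1})$. Therefore
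$$\delta_0=\mathbb E\beta_0(a_0),\qquad\delta_j\le\delta_{j-1}+2^{-b}\sum_{a\in\mathcal A}\mathbb E\beta_j(a)\quad(j\ge1).\tag{C.3}$$

*Step 3: the public data reveal little.* Let $n_j(a)$ count the indices $i\in P_j$ with $U^j_{ia}\ne0$. Call $a$ *regular* if $n_j(a)\ge\tau N_j/2$. For fixed $a$, the count is hypergeometric, with mean at least $\tau N_j$ and variance at most its mean. By Chebyshev's inequality and (C.1), $a$ fails to be regular with probability at most $4/(\tau N_j)=o(1)$.

For regular $a$, write
$$W_j(a)=\sqrt{n_j(a)}\,Z_j(a)+Y_j(a),\qquad Z_j(a)=\frac1{\sqrt{n_j(a)}}\sum_{i\in P_j}U^j_{ia}G_i^j.$$
Given $\mathcal P$, the vector $Z_j(a)$ is standard Gaussian and $Y_j(a)$ is known. Given only the seed and the permutation, the coordinates of $Y_j(a)$ are independent centered Gaussians of variance at most $N_j$.

Each coordinate of $Y_j(a)$ has absolute value at most $\sqrt{n_j(a)}$ with probability at least
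$$\pi_0\triangleq\mathbb P\big(|\mathcal N(0,1)|\le\sqrt{\tau/2}\big)>0.$$
When this happens, the sign of that coordinate of $W_j(a)$ has conditional mean at most $0.7$ in absolute value. The signs are independent given $\mathcal P$. So the conditional mean of a product of $b$ of them has expected absolute value at most $(1-0.3\pi_0)^b$. The $b$ products are also independent given $\mathcal P$. For each $a$ we conclude that
$$\mathbb E\operatorname{tv}\big(\operatorname{Law}(\chi(\operatorname{sign}W_j(a))\mid\mathcal P)\big)\le\frac4{\tau N_j}+b(1-0.3\pi_0)^b=o(1).\tag{C.4}$$
In particular, $\delta_0=o(1)$.

*Step 4: the board reveals little about most columns.* For regular $a$, let $u_a\in\mathbb R^{P_j}$ be the restriction of column $a$ of $U^j$ to $P_j$, normalized to unit length. Since $\|U^j\|^2=N_j$,
$$\sum_{a\text{ regular}}u_au_a^\top\preceq\frac2{\tau N_j}N_jI=\frac2\tau I.$$
Apply Lemma C.3 to $\mu=\operatorname{Law}(X_j\mid\mathcal P,\Pi_{j-1})$, with projections $u_au_a^\top\otimes I_h$ and weights $\tau/2$. The expectation of $\operatorname{KL}(\mu\|\Gamma)$ is the mutual information $I(X_j;\Pi_{j-1}\mid\mathcal P)$, which is at most the length of the board. Thus
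$$\mathbb E\sum_{a\text{ regular}}\operatorname{KL}\big(\operatorname{Law}(Z_j(a)\mid\mathcal P,\Pi_{j-1})\,\big\|\,\mathcal N(0,I_h)\big)\le\frac2\tau(p+1)(RS+b).$$
Given $\mathcal P$, the value $\chi(\operatorname{sign}W_j(a))$ is a function of $Z_j(a)$. Pinsker's and Jensen's inequalities, together with (C.4) and $2^b\ge n/2$, now give
$$2^{-b}\sum_a\mathbb E\beta_j(a)\le\sqrt{\frac{2(p+1)(RS+b)}{\tau n}}+o(1).\tag{C.5}$$

*Step 5: conclusion.* Choose $\sigma_T>0$ so that $(p+1)\sqrt{2(p+1)R\sigma_T/\tau}\le1/20$. For $S\le\sigma_Tn$, (C.3)–(C.5) give $\delta_p\le1/20+o(1)$. The output is a function of $(\mathcal P,\Pi_p)$. With the convention $\operatorname{sign}0=1$, it follows that
$$\mathbb P\big(\chi(\operatorname{sign}x_{\rm out}^{(p)})=a_{p+1}\big)\le\delta_p+2^{-b}\le\tfrac1{20}+o(1).$$
On the event of Lemma C.1, the inequality $\|x_{\rm out}-x^*\|<s_p$ forces $\operatorname{sign}x_{\rm out}^{(p)}=v_p$. So for large $n$, with probability at least $0.9$,
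$$\|x_{\rm out}-x^*\|^2\ge s_p^2=b^{-20(p+1)}\frac{N_p}{n^2}.$$
By (C.1), this is the stated bound. The instance is independent of the seed and takes finitely many values. Hence some fixed instance satisfies the bound with probability at least $0.9$ over the seed. ∎

### C.2 Proof of Theorem 3.2

For the upper bounds, apply Theorem 2.2 and Corollary 2.3 with $p=\lfloor T\rfloor$, $\gamma=T-p>0$ and $\delta=1/3$. Then $\Lambda=n^{o(1)}$, and $\Lambda$ is polylogarithmic whenever $d$ is.

For the lower bounds, apply Theorem 3.1, noting that $\lceil T\rceil=p+1$. Its instances satisfy $\Delta(x)\ge\|x-x^*\|^2$. They are also $2$-strongly convex, so $\operatorname{prox}_\phi$ is a $\frac13$-contraction that fixes $x^*$. Hence $\|x-\operatorname{prox}_\phi(x)\|\ge\frac23\|x-x^*\|$. ∎

### C.3 Proof of Auxiliary Lemmas

**Proof of Lemma C.1.** The Gaussian vectors of level $j$ are independent of $a_j$ and of the permutation. So $W_j(a_j)\sim\mathcal N(0,N_jI_h)$. With probability at least $1-2(p+1)/h$, every coordinate of every $W_j(a_j)$ has absolute value at least $2h^{-2}\sqrt{N_j}$. Also, with probability at least $1-2(p+1)nh\,e^{-b^2/2}$, no entry is clipped. Assume that both events hold.

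Let $\tilde W_j=\sum_iU^j_{ia_j}\tilde G_i^j$. It differs from $W_j(a_j)$ by at most $1$ in each coordinate, and $1\le h^{-2}\sqrt{N_j}$ for large $n$. Thus $\tilde W_j$ has signs $v_j$, and its entries have absolute value at least $h^{-2}\sqrt{N_j}$.

Take $x$ in the box, and put $e_j=\|\xi^j-v_j\|_1=h-\langle v_j,\xi^j\rangle$. For $j\ge1$, choosing $v=v_{j-1}$ in the definition of $\psi_i^j$ gives
$$\psi_i^j\ge h^2|U^j_{ia_j}|(1-e_{j-1})-U^j_{ia_j}\langle\tilde G_i^j,\xi^j\rangle.\tag{C.6}$$
Equality holds when $\xi^{j-1}=v_{j-1}$. Indeed, $|\langle\tilde G_i^j,\xi^j\rangle|\le bh\le h^2$, so the right side is then nonnegative. Every other vertex $v$ has $\langle v,v_{j-1}\rangle\le h-2$, so its affine piece is nonpositive.

Sum (C.6) over $i$, and use
$$\langle\tilde W_j,v_j-\xi^j\rangle\ge h^{-2}\sqrt{N_j}\,e_j,\qquad\|x^{(j)}\|^2\ge s_j^2(h-2e_j).$$
With $x^*=(s_0v_0,\dots,s_pv_p)$, we obtain
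$$\phi(x)-\phi(x^*)\ge\sum_{j=0}^pe_j\Big[\frac{s_j\sqrt{N_j}}{nh^4}-\frac{s_{j+1}N_{j+1}}n-2s_j^2\Big],$$
where the middle term is absent for $j=p$. Since $N_{j+1}^{3/2}\le N_j$, the middle term is at most $1/h$ times the first. The last term is at most $2/h$ times the first. Every bracket is therefore positive, and $x^*$ is the minimizer. ∎

**Proof of Lemma C.2.** Define $\omega\in(0,\frac12)$ by $T=(1-2\omega)(p+1)$, and set
$$Q=\Big\lceil\frac{4(p+1)}\omega\Big\rceil,\qquad R=\Big\lceil\frac{4(p+1)Q}\omega\Big\rceil,\qquad\tau=\frac\omega8\,2^{-(p+1)R}.$$
Cut the sequence into $(p+1)R$ segments of nearly equal length, possibly empty. For large $n$, each has length at most $(1-\omega)n/R$. So each window leaves at least $\omega n$ indices unread. The *signature* of an index is the set of segments that read it.

We choose $P_0,\dots,P_p$ in turn, so that all indices of $P_j$ share one signature of size at most $Q$. To choose $P_j$, start from the indices unread in window $j$ and discard three groups:

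- those whose signature has more than $Q$ elements, at most $(p+1)n/Q\le\omega n/4$ indices;
- those read in a segment that belongs to the signature of an earlier set, at most $pQn/R\le\omega n/4$ indices;
- those in an earlier set, at most $p\lceil\tau n\rceil\le\omega n/4$ indices.

At least $\omega n/4$ indices remain, and there are at most $2^{(p+1)R}$ signatures. So at least $2\tau n\ge\lceil\tau n\rceil$ of them share a signature. Take $\lceil\tau n\rceil$ of these as $P_j$.

The sets are disjoint and (a) holds by construction. Their signatures are pairwise disjoint, which is (b). ∎
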